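# A Short Proof of Strong Convergence of a Halpern-Type Iteration for Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholamjiak, Suantai, and Cho proved that a Halpern-type iteration converges strongly for every solvable monotone generalized mixed equilibrium problem in a uniformly smooth and uniformly convex Banach space, under the usual convexity, continuity, and parameter conditions. We give a short, self-contained proof under the same hypotheses. The error is measured after the resolvent step, and convergence then follows from one recursive inequality and one weak compactness argument. Neither Maingé's lemma nor a preliminary bound on the iterates is needed.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. Given $f:C\times C\to\mathbb R$, $A:C\to E^*$, and $\varphi:C\to\mathbb R$, the *generalized mixed equilibrium problem* asks for $w\in C$ with

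$$f(w,v)+\langle Aw,v-w\rangle+\varphi(v)\ge\varphi(w),\quad\forall v\in C.\tag{1.1}$$

We write $\mathrm{GMEP}(f,A,\varphi)$ for the set of such points. The choices $A\equiv0$, $\varphi\equiv0$, and $f\equiv0$ give the mixed equilibrium, generalized equilibrium, and mixed variational inequality problems, respectively. The usual conditions on $f$ come from Blum and Oettli [1]:

- (A1) $f(u,u)=0$ for $u\in C$;
- (A2) $f(u,v)+f(v,u)\le0$ for $u,v\in C$;
- (A3) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$ for $u,v,w\in C$;
- (A4) $f(u,\cdot)$ is convex and lower semicontinuous for $u\in C$.

Halpern [2] obtained strong convergence to a fixed point of a nonexpansive mapping by averaging each iterate with a fixed anchor. Kohsaka and Takahashi [3] treated resolvents of maximal monotone operators in Banach spaces in this way, with resolvent parameters tending to infinity. Cholamjiak, Suantai, and Cho [4, Theorem 3.2] proved strong convergence for (1.1) with parameters that are only bounded away from zero. Their theorem also follows from a more general result of Aoyama, Kimura, and Kohsaka [5, Theorem 4.1], once the required properties of the resolvents are verified.

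The proofs in [4, 5] first bound the iterates and compare them with an auxiliary sequence. They then run a convergence argument twice, the second time along indices supplied by Maingé's lemma [6]. Other treatments move this case analysis into a lemma on real sequences; see Saejung and Yotkaew [7] and, for a recent finite-dimensional variant, [8, Lemma 3.1].

Our aim is to prove the theorem of [4] without these steps. The idea is that the resolvent moves a point by a definite amount whenever that point is appreciably closer to the anchor than the solution set is. This gain eventually outweighs the vanishing pull of the anchor. When the error is measured after the resolvent step, both effects are evaluated at the same point and can be compared directly.

Several ingredients are known. Absorbing $A$ and $\varphi$ into the bifunction is standard, and the lemmas of Section 2 are classical; we prove them for completeness. Passing between Halpern's iterates and their images is discussed in [9]. Distances to the anchor replace duality pairings in work on CAT(0) spaces, such as [10]. Keeping the negative residual inside the error term of the recursion is a device we recall from the Hilbert space literature on split feasibility problems, although we cannot name its first source. What we contribute is the arrangement (3.4) and the direct passage from it to convergence.

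## 2. Preliminaries and Lemmas

From now on, $E$ is uniformly smooth and uniformly convex. We use the following textbook facts (see [11]).

- $E$ is reflexive. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.
- If $\|u_k\|\to c$, $\|v_k\|\to c$, and $\|u_k+v_k\|\to2c$, then $u_k-v_k\to0$.
- The duality mapping $J:E\to E^*$, determined by $\langle Ju,u\rangle=\|u\|^2=\|Ju\|^2$, is bijective and uniformly continuous on bounded sets. The derivative of $\|\cdot\|^2$ is $2J$.

Put

$$\phi(v,u)=\|v\|^2-2\langle Ju,v\rangle+\|u\|^2\ \ge\ (\|v\|-\|u\|)^2.\tag{2.1}$$

Expanding the definition gives the familiar three-point identity

$$\phi(v,u)-\phi(v,y)-\phi(y,u)=2\langle Jy-Ju,v-y\rangle.\tag{2.2}$$

The function $\phi(\cdot,u)$ is continuous, strictly convex, and coercive. It therefore has a unique minimizer $\Pi_Ku$ on each nonempty closed convex set $K$; this is Alber's *generalized projection* [12]. The right side of (2.2) is the derivative of $\phi(\cdot,u)$ at $y$ in the direction $v-y$, so it is nonnegative when $y=\Pi_Cu$ and $v\in C$. Thus

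$$\phi(v,\Pi_Cu)\le\phi(v,u)-\phi(\Pi_Cu,u),\quad\forall v\in C.\tag{2.3}$$

**Lemma 2.1** (cf. [13]). *If $\phi(v_k,u_k)\to0$ and one of the two sequences is bounded, then $v_k-u_k\to0$.*

*Proof.* By (2.1), both sequences are bounded and $\|v_k\|-\|u_k\|\to0$. Arguing along subsequences, we may assume that both norms tend to some $c$. Since

$$0\le2\phi\Big(\frac{u_k+v_k}2,u_k\Big)=\tfrac12\|u_k+v_k\|^2-\|u_k\|^2-\|v_k\|^2+\phi(v_k,u_k),$$

we get $\|u_k+v_k\|\to2c$, and uniform convexity applies. □

For the rest of the paper, $f$ satisfies (A1)–(A4), $A$ is continuous and monotone, $\varphi$ is convex and lower semicontinuous, and $S=\mathrm{GMEP}(f,A,\varphi)$ is nonempty. Set

$$F(u,v)=f(u,v)+\langle Au,v-u\rangle+\big(\varphi(v)-\varphi(u)\big).\tag{2.4}$$

Each of the three summands satisfies (A1)–(A4); for (A3), use the continuity of $A$ and the lower semicontinuity of $\varphi$. Hence $F$ satisfies (A1)–(A4), and $S=\{w\in C:F(w,v)\ge0\ \forall v\in C\}$.

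**Lemma 2.2** (Minty's argument; cf. [1]). *A point $w\in C$ lies in $S$ if and only if $F(v,w)\le0$ for all $v\in C$. In particular, $S$ is closed and convex.*

*Proof.* Necessity follows from (A2). For sufficiency, let $v\in C$ and $w_t=tv+(1-t)w$ with $0<t<1$. Then

$$0=F(w_t,w_t)\le tF(w_t,v)+(1-t)F(w_t,w)\le tF(w_t,v),$$

and (A3) gives $F(w,v)\ge0$. The last assertion follows from (A4). □

The next lemma serves only to show that the iteration is well defined. Its separation argument is that of Fan, Glicksberg, and Hoffman [14].

**Lemma 2.3** (cf. [1, 15]). *For $u\in E$ and $r>0$, exactly one point $y\in C$, denoted by $T_ru$, satisfies*

$$F(y,v)+\frac1r\langle Jy-Ju,v-y\rangle\ge0,\quad\forall v\in C.\tag{2.5}$$

*Proof.* Let $g=\phi(\cdot,u)/(2r)$ and $G(y,v)=F(y,v)+g(v)-g(y)$. This is (2.4) with $\varphi+g$ in place of $\varphi$, so $G$ satisfies (A1)–(A4). The sets $K_v=\{y\in C:G(v,y)\le0\}$, $v\in C$, are closed and convex. For $q\in S$ we have $g\le g(q)$ on $K_q$, so $K_q$ is weakly compact. Hence the $K_v$ have a common point provided that every finite subfamily does.

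Let $P$ be the convex hull of $v_1,\dots,v_m\in C$. By (A4) and the compactness of $P$, the nonempty set

$$M=\{s\in\mathbb R^m:\text{some }y\in P\text{ satisfies }G(v_i,y)\le s_i\text{ for all }i\}$$

is closed and convex. If $0\notin M$, some $\lambda\in\mathbb R^m$ satisfies $\lambda\cdot s>0$ on $M$. Since $M+\mathbb R^m_+\subset M$, all $\lambda_i\ge0$, and we may assume $\sum\lambda_i=1$. For $y=\sum\lambda_iv_i$ we reach the contradiction

$$0<\sum\lambda_iG(v_i,y)\le-\sum\lambda_iG(y,v_i)\le-G(y,y)=0.$$

So $0\in M$, and $K_{v_1},\dots,K_{v_m}$ intersect.

Now take $y\in\bigcap_vK_v$. The proof of Lemma 2.2, applied to $G$, gives $G(y,\cdot)\ge0$. Thus, for $v\in C$ and $0<t<1$,

$$0\le G(y,y+t(v-y))\le tF(y,v)+g(y+t(v-y))-g(y).$$

Dividing by $t$ and letting $t\downarrow0$ yields (2.5).

If $y'$ also solves (2.5), test each inequality at the other solution and add. By (A2), $\phi(y,y')+\phi(y',y)=2\langle Jy-Jy',y-y'\rangle\le0$, so $y=y'$ by Lemma 2.1. □

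By (2.5) and (A2),

$$rF(v,T_ru)\le\langle JT_ru-Ju,\,v-T_ru\rangle,\quad\forall v\in C.\tag{2.6}$$

The left side is nonnegative when $v\in S$. Hence (2.2) gives

$$\phi(q,T_ru)\le\phi(q,u)-\phi(T_ru,u),\quad\forall q\in S.\tag{2.7}$$

## 3. Main Results

We begin with a statement about the resolvents alone, under the standing assumptions of Section 2.

**Proposition 3.1.** *Let $K\subset C$ be bounded, closed, convex, and disjoint from $S$, and let $\rho>0$. Then there is $\delta>0$ such that $\phi(T_ru,u)\ge\delta$ for all $u\in K$ and $r\ge\rho$.*

*Proof.* Otherwise there are $u_k\in K$ and $s_k\ge\rho$ such that $w_k=T_{s_k}u_k$ satisfies $\phi(w_k,u_k)\to0$. We may assume $u_k\rightharpoonup w\in K$. By Lemma 2.1, $w_k-u_k\to0$, so $w_k\rightharpoonup w$ and $Jw_k-Ju_k\to0$. For every $v\in C$, (A4) and (2.6) give

$$F(v,w)\le\liminf_{k\to\infty}F(v,w_k)\le\lim_{k\to\infty}\rho^{-1}\|Jw_k-Ju_k\|\,\|v-w_k\|=0.$$

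By Lemma 2.2, $w\in S\cap K$, a contradiction. □

**Theorem 3.2** ([4, Theorem 3.2]). *Let $E$ be a uniformly smooth and uniformly convex Banach space and $C\subset E$ a nonempty closed convex set. Suppose that $f$ satisfies* (A1)–(A4), *$A:C\to E^*$ is continuous and monotone, $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $S=\mathrm{GMEP}(f,A,\varphi)\ne\emptyset$. Starting from $x_1=x\in C$, determine $y_n\in C$ and $x_{n+1}$ by*

$$\begin{gathered}f(y_n,v)+\langle Ay_n,v-y_n\rangle+\varphi(v)+\frac1{r_n}\langle Jy_n-Jx_n,v-y_n\rangle\ge\varphi(y_n),\quad\forall v\in C,\\ x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx+(1-\alpha_n)Jy_n\big),\end{gathered}\tag{3.1}$$

*where $\alpha_n\in(0,1)$, $r_n>0$, and*

- (a) $\alpha_n\to0$;
- (b) $\sum_n\alpha_n=\infty$;
- (c) $\liminf_nr_n>0$.

*Then $x_n\to\Pi_Sx$ in norm.*

*Proof.* By Lemmas 2.2 and 2.3, $p=\Pi_Sx$ and $y_n=T_{r_n}x_n$ are well defined. Put

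$$d=\phi(p,x),\qquad a_n=\phi(p,y_n),\qquad z_n=J^{-1}\big(\alpha_nJx+(1-\alpha_n)Jy_n\big).\tag{3.2}$$

By (2.1), the functions $\phi(\cdot,z_n)$ and $\alpha_n\phi(\cdot,x)+(1-\alpha_n)\phi(\cdot,y_n)$ differ by a constant. Using (2.3) and discarding the term $-(1-\alpha_n)\phi(x_{n+1},y_n)\le0$, we obtain

$$\phi(p,x_{n+1})\le\phi(p,z_n)-\phi(x_{n+1},z_n)\le(1-\alpha_n)a_n+\alpha_n\big(d-\phi(x_{n+1},x)\big).\tag{3.3}$$

Together with (2.7) at $u=x_{n+1}$, this gives

$$a_{n+1}\le(1-\alpha_n)a_n+\Big[\alpha_n\big(d-\phi(x_{n+1},x)\big)-\phi(T_{r_{n+1}}x_{n+1},x_{n+1})\Big].\tag{3.4}$$

Fix $\varepsilon>0$. The set $K=\{u\in C:\phi(u,x)\le d-\varepsilon\}$ is bounded, closed, and convex (possibly empty). It misses $S$, because $d=\min_S\phi(\cdot,x)$. Take $\delta$ from Proposition 3.1 with $\rho=\inf_nr_n$, which is positive by (c). By (a), choose $N$ such that $\alpha_nd\le\delta$ for $n\ge N$.

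For $n\ge N$, the square bracket in (3.4) is at most $\alpha_n\varepsilon$. Indeed, it is at most $\alpha_nd-\delta\le0$ if $x_{n+1}\in K$, and otherwise $d-\phi(x_{n+1},x)<\varepsilon$. Therefore

$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k),\quad\forall n\ge N.\tag{3.5}$$

The product tends to $0$ by (b), so $\limsup_na_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $a_n\to0$. Now (3.3) gives $\phi(p,x_{n+1})\le a_n+\alpha_nd\to0$, and $x_n\to p$ by Lemma 2.1. □

Setting $A$, $\varphi$, or $f$ equal to zero recovers Corollaries 3.3, 3.4, and 3.5 of [4], respectively.

*Remark 3.3.* The proof does not use $x_1=x$, so it works for any $x_1\in C$ and any anchor $x\in E$. When $x_1=x$, (2.7) and (3.4) give $a_n\le d$ by induction. Then (3.5) yields

$$\phi(p,y_{n+1})\le\varepsilon+d\prod_{k=N}^n(1-\alpha_k),\quad\forall n\ge N,\tag{3.6}$$

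with $N$ chosen as in the proof.

## 4. Examples

The first example computes $\delta$ for the problem in [4, Example 4.1]. The second shows that (c) cannot simply be omitted.

*Example 4.1.* Take $E=\mathbb R$, $C=[-1,1]$, $f(u,v)=-9u^2+uv+8v^2$, $Au=2u$, $\varphi(u)=3u^2$, and $x=1$. Then $F(u,v)=(v-u)(11v+14u)$, $S=\{0\}$, and $d=1$. At $y=u/(1+25r)$, the left side of (2.5) equals $11(v-y)^2$. Hence $T_ru=u/(1+25r)$ for $u\in C$.

For $0<\varepsilon<1$, the set $K$ in the proof is $[1-\sqrt{1-\varepsilon},\,1]\subset[\varepsilon/2,1]$. If $r\ge1/2$ and $u\in K$, then

$$\phi(T_ru,u)=\Big(\frac{25r}{1+25r}\Big)^2u^2\ge\Big(\frac{25\varepsilon}{54}\Big)^2\ge\frac{\varepsilon^2}5.$$

So for $r_n\ge1/2$ and $\alpha_n=1/(n+1)$ we may take $N=\lceil5/\varepsilon^2\rceil$, and (3.6) reads $y_{n+1}^2\le\varepsilon+N/(n+1)$ for $n\ge N$.

*Example 4.2.* In the same problem, let $\{\alpha_n\}$ satisfy (a) and (b), and take $r_n=\alpha_n/25$. If $x_n\ge1/2$, then

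$$x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\alpha_n}x_n\ge\alpha_n+\frac{(1-\alpha_n)^2}2\ge\frac12.$$

Since $x_1=1$, the iterates stay away from the solution $0$.

## 5. Conclusion

Theorem 3.2 has been proved under its original hypotheses, including the existence of the iterates, from textbook facts alone. The arguments of [4, 5] rest on an estimate of the form

$$\phi(p,x_{n+1})\le(1-\alpha_n)\phi(p,x_n)+2\alpha_n\langle Jx-Jp,z_n-p\rangle.\tag{5.1}$$

To use it, they show that the residual $\phi(y_n,x_n)$ tends to zero along suitable indices, and then carry the resulting information from $x_n$ to $y_n$ to $z_n$. A packaged lemma on real sequences, or keeping the residual in (5.1), shortens the first task but leaves the second. In (3.4), both terms in the bracket depend on the single point $x_{n+1}$, and the bracket is bounded for every large $n$ at once. Table 1 lists the steps that disappear.

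**Table 1.** Steps of the earlier proofs that are not used here (numbers refer to the cited papers).

| Step | In [4] | In [5] |
|---|---|---|
| Preliminary bound on the iterates | (3.14) | Lemma 4.2 |
| Subgradient inequality in $E^*$ | Lemma 2.7 | (2.4) |
| $z_n-y_n\to0$, by uniform continuity of $J^{-1}$ | (3.18) | Lemma 4.2(1) |
| Uniform continuity of $\Pi_C$ | Lemma 2.6 | not used |
| Proof that residuals vanish along the iteration | (3.15)–(3.27) | Lemmas 4.3, 4.4 |
| Maingé's selection of indices | Lemma 2.12 | Lemmas 3.2, 3.4 |
| Second run of the convergence argument | Case 2 | Lemma 4.4 |

What the proofs still share is the material of Section 2, the identification of a weak limit as a solution, and the vanishing of $\prod(1-\alpha_k)$, which also underlies Xu's lemma on real sequences [16].
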